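\documentclass[11pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ve}{\varepsilon}
\newcommand{\veg}{\varepsilon_g}
\newcommand{\veh}{\varepsilon_h}
\newcommand{\hg}{\hat g}
\newcommand{\hH}{\hat H}
\newcommand{\bH}{\bar H}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\prox}{prox}

\title{On the complexity of the proximal gradient-Newton-CG method for
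\(\ell_1\)-regularized optimization: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Zhu's theorem that the proximal gradient-Newton-CG
method finds a weak \((\ve,\ve^{1/2})\)-approximate second-order stationary
point of a nonconvex \(\ell_1\)-regularized problem in \(\cO(\ve^{-3/2})\)
iterations and \(\widetilde{\cO}(\ve^{-7/4})\) operations. The three kinds of
second-order directions used by the method satisfy one inequality for one
quadratic model, so a single line-search argument covers them all. The algorithm
is unchanged. The explicit iteration bound is improved and holds for a wider
range of parameters. We also prove the required properties of the Capped CG
subroutine, whose main technical theorem reduces to the Bessel and
Cauchy--Schwarz inequalities.
\end{abstract}

\section{Introduction}\label{sec:intro}

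This paper concerns the worst-case cost of finding approximate second-order
stationary points of
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ \varphi(x):=f(x)+\lambda\|x\|_1,
\end{equation}
where \(\lambda>0\) and \(f\) is smooth but need not be convex.

Without the \(\ell_1\) term, cubic regularization~\cite{NP06} reaches an
\((\ve,\ve^{1/2})\)-approximate second-order point in \(\cO(\ve^{-3/2})\)
iterations. The Newton-conjugate gradient (Newton-CG) method of Royer, O'Neill
and Wright~\cite{ROW20} does the same with \(\widetilde\cO(\ve^{-7/4})\)
operations. Here an operation is a gradient evaluation or a Hessian-vector
product, and the tilde hides logarithms. Xie and Wright~\cite{XW24} extended
these bounds to bound constraints. Building on their thresholds, scaling and line
searches, Zhu~\cite{Z25} designed the proximal gradient-Newton-CG method (PGN2CM)
for Problem~\eqref{eq:prob}. The main result of~\cite{Z25}, Theorem~4.2 with its
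Corollary~4.1, gives the same two bounds for PGN2CM.

The proof in~\cite{Z25} treats each kind of step separately. It uses two Taylor
estimates, each valid up to the first sign change along a direction
(Lemmas~3.2 and~4.2 there), and three line-search analyses (Lemmas~3.3, 4.3
and~4.4), the last in four cases. The proximal step takes six cases (Lemma~4.1),
and the iterations are counted in four classes. The properties of the Capped CG
subroutine are imported and rest on the technical Theorem~2 of~\cite{ROW20}.

\textit{Our aim is to prove the same theorem, for the same algorithm, without
this case analysis.} The proof rests on three observations.
\begin{itemize}
\item[(i)] In scaled variables, the \(\ell_1\) term is affine on a ball of radius
\(\veg^{1/2}\), where \(\veg\) is the first-order tolerance. There, one quadratic
model \(q\) serves for all second-order steps. Each direction \(d\) satisfies
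\(q(\alpha d)\le-\frac\mu2\|\alpha d\|^2\) for \(0\le\alpha\le1\), and its line
search asks for the decrease \(\eta\mu\|\alpha d\|^2\), with the same \(\mu\) and
with \(\eta<\frac12\). Hence every trial step shorter than an explicit radius is
accepted.
\item[(ii)] The six cases for the proximal step all express the fact that
subgradients of \(\|\cdot\|_1\) have entries in \([-1,1]\).
\item[(iii)] If Capped CG finds no negative curvature, its squared residual norms
\(a_l\) satisfy \((\sum_{l\ge i}a_l)(\sum_{l\le i}a_l^{-1})\le\kappa\), where
\(\kappa\) is its condition number estimate. This scalar inequality alone forces
the accelerated rate.
\end{itemize}
The resulting bound has leading factor \(2\) in place of \(5\), and two
restrictions on the parameters disappear (Remark~\ref{rem:compare}). No lemma
of~\cite{Z25} is used. We quote only the classical orthogonality relations of CG
and, for the operation count, the cost of the randomized Lanczos method.

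The closest earlier argument is the trust-region analysis of Curtis, Robinson,
Royer and Wright~\cite[Section~2.2]{CRRW21} for smooth problems, and we borrow
its outline: the model decreases quadratically in the step length, short steps
are accepted, and a short Newton step leaves a small gradient. A similar division
into long and short steps appears in fixed-radius analyses; see
\cite[Section~3]{HZ26} and the references there. What we add in~(i) is that the
backtracking searches of PGN2CM on the nonsmooth function \(\varphi\) fit this
outline as they stand. Work related to~(iii) is discussed in
Appendix~\ref{app:ccg}.

\smallskip
\noindent\textbf{Assumption and notation.}
Fix \(x^0\in\R^n\) and put \(\cL:=\{x\mid\varphi(x)\le\varphi(x^0)\}\). We keep
only the following part of the hypotheses of~\cite{Z25}, with the same constants.

\begin{assumption}\label{ass}
The function \(f\) is twice continuously differentiable and
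\(\Delta:=\varphi(x^0)-\inf\varphi<\infty\). There are \(L_g,L_H>0\) such that,
whenever \(x\) and \(x+v\) lie in \(\cL\), we have \(\|\nabla^2f(x)\|\le L_g\)
and
\begin{subequations}\label{eq:taylor}
\begin{align}
&f(x+v)-f(x)-\nabla f(x)^\top v\le\tfrac{L_g}{2}\|v\|^2,\label{eq:t1}\\
&\|\nabla f(x+v)-\nabla f(x)-\nabla^2f(x)v\|\le\tfrac{L_H}{2}\|v\|^2,\label{eq:t2}\\
&f(x+v)-f(x)-\nabla f(x)^\top v-\tfrac12v^\top\nabla^2f(x)v
 \le\tfrac{L_H}{6}\|v\|^3.\label{eq:t3}
\end{align}
\end{subequations}
\end{assumption}

We write \(\|\cdot\|\) for the Euclidean and spectral norms. The function
\(\sgn\) acts entrywise, with \(\sgn(0)=1\). For an index set \(J\), \(v_J\) is a
subvector and \(A_J\) a principal submatrix, and
\(\lambda_{\min}(A_\emptyset):=+\infty\).

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:pre} recalls the stationarity conditions and the two
subroutines. Section~\ref{sec:main} states PGN2CM and proves the main theorem.
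Section~\ref{sec:hyb} deduces the bound for the other method of~\cite{Z25}, and
Section~\ref{sec:con} concludes. Appendix~\ref{app:ccg} analyzes Capped CG.

\section{Approximate second-order stationary points and related work}\label{sec:pre}

\subsection{Approximate second-order stationary points}

Fix \(\veg,\veh\in(0,1)\). For \(x\in\R^n\), let
\[
F(x):=\{i\mid |x_i|>\veg^{1/2}\},\qquad J(x):=\{i\mid x_i\ne0\}.
\]
Let \(S(x)\) be diagonal, with \(S_{ii}=1\) for \(i\in F(x)\) and \(S_{ii}=x_i\)
otherwise, so that \(\|S(x)\|\le1\). The scaled gradient and Hessian are
\[
\hg(x):=S(x)\big(\nabla f(x)+\lambda\sgn(x)\big),\qquad
\hH(x):=S(x)\nabla^2f(x)S(x).
\]
We omit the argument \(x\) when it is clear. For \(t>0\), the proximal gradient
point and its residual are
\[
P_t:=\prox_{\frac\lambda t\|\cdot\|_1}\big(x-\tfrac1t\nabla f(x)\big),\qquad
\cG_t:=t(x-P_t),
\]
where \(\prox_h(z):=\arg\min_y\{h(y)+\frac12\|y-z\|^2\}\). The thresholded
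residual \(g^\ve\) has entries
\[
g^\ve_i:=\begin{cases}
\hg_i,& i\in F,\\
\sgn(\nabla_if(x))\max\{|\nabla_if(x)|-\lambda-\veg^{3/4},\,0\},& i\notin F.
\end{cases}
\]

\begin{definition}[{\cite[Definitions 2.2--2.4]{Z25}}]
The point \(x\) is a \textbf{weak \(\veg\)-1o point} if \(\|g^\ve\|\le\veg\). It
is a \textbf{weak \((\veg,\veh)\)-2o point} if in addition
\(\lambda_{\min}(\hH_J)\ge-\veh\). It is a
\textbf{strong* \((\veg,\veh)\)-2o point} if \(\|\cG_t\|\le\veg\) for some
\(t>0\) and \(\lambda_{\min}(\hH_J)\ge-\veh\).
\end{definition}

\subsection{The subroutines of the Newton-CG method}

Both subroutines come from~\cite{ROW20}. The first is the \emph{Capped CG
method}. It is stated in Appendix~\ref{app:ccg}, where we prove the following
lemma.

\begin{lemma}\label{lem:ccg}
Let \(H\in\R^{m\times m}\) be symmetric, \(g\ne0\), \(\epsilon>0\),
\(\nu\ge2\epsilon\), \(\zeta\in(0,1)\) and \(M_0\ge0\). Put \(\bH:=H+\nu I\) and
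\(\bar\kappa:=(\max\{M_0,\|H\|\}+\nu)/\epsilon\). On these inputs Capped CG is
well defined and uses
\(\cO(\min\{m,\sqrt{\bar\kappa}\ln(\bar\kappa/\zeta)\})\) products with \(H\). It
returns a vector \(u\ne0\) of one of two types:
\begin{align}
\mathrm{SOL}:&\quad u^\top\bH u\ge\epsilon\|u\|^2\quad\text{and}\quad
\|\bH u+g\|\le\tfrac12\zeta\epsilon\|u\|;\label{eq:sol}\\
\mathrm{NC}:&\quad u^\top Hu<-\epsilon\|u\|^2.\label{eq:nc}
\end{align}
\end{lemma}

The second is a \emph{minimum eigenvalue oracle} (MEO). Given a symmetric \(H\)
and \(\epsilon>0\), it either returns a unit vector \(u\) with
\(u^\top Hu\le-\epsilon/2\), or certifies that
\(\lambda_{\min}(H)\ge-\epsilon\). Conditionally on the past, each call issues a
false certificate with probability at most \(\sigma\in[0,1)\). If \(\sigma>0\),
\(H\) has order at most \(n\) and \(\|H\|\le L_g\), the Lanczos method with a
uniformly random unit starting vector implements the oracle in at most
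\begin{equation}\label{eq:lanczos}
\min\Big\{n,\ 1+\Big\lceil\tfrac12\ln(2.75n/\sigma^2)\sqrt{L_g/\epsilon}\,\Big\rceil\Big\}
\end{equation}
iterations, each with one product; see \cite[Lemma~2]{ROW20}, which is based
on~\cite{KW92}.

\section{The proximal gradient-Newton-CG method}\label{sec:main}

\subsection{Algorithm}

For a vector \(u\) with \(u^\top\hH u<0\), define the rescaled direction
\[
D(u):=-\sgn(\hg^\top u)\,\frac{|u^\top\hH u|}{\|u\|^3}\,u.
\]
Outputs of the subroutines are extended by zeros to vectors in \(\R^n\).

\begin{algo}[PGN2CM]\label{alg:main}
Choose \(\beta>1\), \(\hat\tau\ge1\), \(\zeta,\bar\eta,\theta\in(0,1)\) and
\(\eta\in(0,\frac12)\). For \(k=0,1,\dots\), put \(x=x^k\) and carry out the
first of the following steps that applies.
\begin{itemize}
\item[(P)] \emph{Proximal gradient step}, if
\(|\nabla_if(x)|>\lambda+\veg^{3/4}\) for some \(i\notin F\). Set
\(x^{k+1}=P_t\), where \(t\) is the first of \(1,\beta,\beta^2,\dots\) with
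\begin{equation}\label{eq:lsp}
\varphi(P_t)<\varphi(x)-\tfrac{\bar\eta}{t}\|\cG_t\|^2.
\end{equation}
\item[(N)] \emph{Newton-CG step}, if \(\|\hg_F\|>\veg\). Call Capped CG with
\(H=\hH_F\), \(g=\hg_F\), \(\epsilon=\veh\) and any
\(\nu\in[2\veh,2\hat\tau\veh]\). Set \(d=u\) for an output of type SOL, and
\(d=D(u)\) for type NC. Set \(\mu=\veh\).
\item[(E)] \emph{Eigenvalue step}, otherwise. If \(J=\emptyset\), stop and output
\(x\). If not, call MEO with \(H=\hH_J\) and \(\epsilon=\veh\). On a certificate,
stop and output \(x\). On a vector \(u\), set \(d=D(u)\) and \(\mu=\|d\|\).
\end{itemize}
In (N) and (E), set \(x^{k+1}=x+\alpha Sd\), where \(\alpha\) is the first of
\(1,\theta,\theta^2,\dots\) with
\begin{equation}\label{eq:ls}
\varphi(x+\alpha Sd)<\varphi(x)-\eta\mu\|\alpha d\|^2.
\end{equation}
\end{algo}

This is \cite[Algorithm~2]{Z25} in different notation. The shift \(\nu\) is
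written \(\tau_k\|g^k_{\ne0\ve}\|^\delta\) there. In step (N) we have
\(\hH_F=(\nabla^2f(x))_F\) and \(Sd=d\), so \eqref{eq:ls} covers both
second-order line searches of~\cite{Z25}. As in the description in
\cite[Section~3.1]{Z25}, the stopping test in (E) is the oracle's certificate.

\subsection{Global complexity results of PGN2CM}

Assumption~\ref{ass} is in force from now on. Put
\(b:=\min\{1,3(1-2\eta)/L_H\}\), and let \(\xi\) be the positive root of
\begin{equation}\label{eq:xi}
\tfrac{L_H}{2}\xi^2+\big(2\hat\tau+\tfrac\zeta2\big)\xi=1.
\end{equation}
Define
\begin{gather*}
c_{pg}:=\frac{\bar\eta}{\max\{1,\beta L_g/(2(1-\bar\eta))\}},\qquad
c_{nc}:=\eta\theta^2b^2,\qquad
c:=\min\{c_{pg},\,c_{nc}/8,\,\eta\xi^2\},\\
\omega:=\min\{\veg^{3/2},\ \veg\veh,\ \veh^3,\ \veg^2\veh^{-1}\}.
\end{gather*}
We show that any two consecutive steps together lower \(\varphi\) by at least
\(c\omega\).

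Accepted steps lower \(\varphi\), so all iterates lie in \(\cL\). The first lemma
lets us apply \eqref{eq:taylor} at trial points too. It can be skipped if
\eqref{eq:taylor} holds on all of \(\R^n\). (For smooth problems, hypotheses on
trial points were removed in~\cite{HLP23}.)

\begin{lemma}\label{lem:path}
Let \(x\in\cL\) and let \(y:(0,\bar s]\to\R^n\) be continuous. Suppose that
\(\varphi(y(s))<\varphi(x)\) for all small \(s\), and also for all \(s\) with
\(y(s)\in\cL\). Then \(y(\bar s)\in\cL\).
\end{lemma}
\begin{proof}
Otherwise \(\varphi(y(\bar s))>\varphi(x)\), so \(\varphi(y(s))=\varphi(x)\) for
some \(s\). This \(y(s)\) lies in \(\cL\), a contradiction.
\end{proof}

The descent estimate in the next lemma is standard~\cite[Section~10.3]{B17}.

\begin{lemma}\label{lem:prox}
Let \(x\in\cL\) with \(0\notin\nabla f(x)+\lambda\partial\|x\|_1\). Then the
search \eqref{eq:lsp} ends, and the accepted \(t\) satisfies
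\(\varphi(x)-\varphi(P_t)\ge c_{pg}\|\cG_t\|^2\). In particular, step {\rm(P)}
lowers \(\varphi\) by at least \(c_{pg}\veg^{3/2}\ge c\omega\).
\end{lemma}
\begin{proof}
The optimality condition for \(P_t\) is
\begin{equation}\label{eq:opt}
\cG_t-\nabla f(x)\in\lambda\partial\|P_t\|_1.
\end{equation}
Hence \(P_t\ne x\), and the subgradient inequality gives
\[
\varphi(P_t)-\varphi(x)\le
\big[f(P_t)-f(x)-\nabla f(x)^\top(P_t-x)\big]-t\|P_t-x\|^2.
\]
As \(t\to\infty\), we have \(P_t\to x\) and the bracket is \(\cO(\|P_t-x\|^2)\).
If \(P_t\in\cL\), the bracket is at most \(\frac{L_g}2\|P_t-x\|^2\)
by~\eqref{eq:t1}. So if \(t>L_g/(2(1-\bar\eta))\), Lemma~\ref{lem:path} applied
to \(s\mapsto P_{1/s}\) on \((0,1/t]\) gives \(P_t\in\cL\), and \eqref{eq:lsp}
follows. The accepted \(t\) is therefore at most
\(\max\{1,\beta L_g/(2(1-\bar\eta))\}\), which proves the first claim.

In step (P), some \(i\) has \(|\nabla_if(x)|>\lambda+\veg^{3/4}\). Thus the first
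claim applies, and \eqref{eq:opt} gives
\(\|\cG_t\|\ge|\nabla_if(x)|-\lambda>\veg^{3/4}\).
\end{proof}

All remaining steps are governed by the model
\(q(v):=\hg^\top v+\frac12v^\top\hH v\).

\begin{lemma}\label{lem:model}
In steps {\rm(N)} and {\rm(E)} we have \(d\ne0\), \(\mu\ge\veh/2\) and
\begin{equation}\label{eq:model}
q(\alpha d)\le-\tfrac\mu2\|\alpha d\|^2\qquad(0\le\alpha\le1).
\end{equation}
Moreover, \(\|d\|\ge\mu\) unless \(d\) is of type {\rm SOL}.
\end{lemma}
\begin{proof}
If \(\hg^\top d\le0\), then \(q(\alpha d)\le\alpha^2q(d)\) on \([0,1]\). So for
\eqref{eq:model} it suffices to check that \(\hg^\top d\le0\) and
\(q(d)\le-\frac\mu2\|d\|^2\).

Let \(d=D(u)\). Then \(\hg^\top d\le0\), \(\|d\|=-u^\top\hH u/\|u\|^2\) and
\(d^\top\hH d=-\|d\|^3\). In (N), \eqref{eq:nc} gives \(\|d\|>\veh=\mu\). In (E),
\(\|d\|=\mu\ge\veh/2\). In both cases
\(q(d)\le-\frac12\|d\|^3\le-\frac\mu2\|d\|^2\).

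Let \(d\) be of type SOL, so that \(d\neq0\) and \(\mu=\veh\le\nu\). Put
\(h:=d^\top\hH d+\nu\|d\|^2\). By \eqref{eq:sol}, \(h\ge\veh\|d\|^2\) and
\(\hg^\top d\le-h+\frac12\veh\|d\|^2\le-\frac h2\le0\). Hence
\(q(d)=\hg^\top d+\frac h2-\frac\nu2\|d\|^2\le-\frac\mu2\|d\|^2\).
\end{proof}

\begin{lemma}\label{lem:ls}
The search \eqref{eq:ls} ends, and the following hold.
\begin{itemize}
\item[(a)] Step {\rm(E)}, if it does not stop, lowers \(\varphi\) by at least
\(\frac18c_{nc}\min\{\veg\veh,\veh^3\}\ge c\omega\).
\item[(b)] Step {\rm(N)} lowers \(\varphi\) by at least \(c\omega\) if the next
step is also {\rm(N)}.
\end{itemize}
\end{lemma}
\begin{proof}
Put \(R:=\min\{\veg^{1/2},b\mu\}\). We claim that \emph{every \(\alpha\in(0,1]\)
with \(\|\alpha d\|<R\) satisfies~\eqref{eq:ls}}.

For such \(\alpha\), we have
\(|\alpha(Sd)_i|\le\veg^{1/2}|S_{ii}|\le|x_i|\) for all \(i\). Therefore
\(\|x+\alpha Sd\|_1=\|x\|_1+\alpha\sgn(x)^\top Sd\), and by \eqref{eq:model},
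\[
\varphi(x+\alpha Sd)-\varphi(x)=q(\alpha d)+\rho(\alpha)
\le-\tfrac\mu2\|\alpha d\|^2+\rho(\alpha),
\]
where \(\rho(\alpha)=o(\alpha^2)\) is the second-order Taylor remainder of \(f\).
If \(x+\alpha Sd\in\cL\), then \eqref{eq:t3}, \(\|S\|\le1\) and
\(\|\alpha d\|<b\mu\) give
\[
\rho(\alpha)\le\tfrac{L_H}6\|\alpha d\|^3<\big(\tfrac12-\eta\big)\mu\|\alpha d\|^2,
\]
so \eqref{eq:ls} holds. These estimates also hold for every smaller step size, so
Lemma~\ref{lem:path} shows that \(x+\alpha Sd\) does lie in \(\cL\). This proves
the claim, and the search ends.

\smallskip\noindent\textbf{Long directions: \(\|d\|\ge R\).}
Either the accepted \(\alpha\) is \(1\), or \(\alpha/\theta\) was rejected. In
both cases \(\|\alpha d\|\ge\theta R\). By \eqref{eq:ls} and \(\mu\ge\veh/2\),
the decrease is at least
\begin{equation}\label{eq:long}
\eta\theta^2\mu R^2\ge c_{nc}\min\{\veg\mu,\mu^3\}
\ge\tfrac18c_{nc}\min\{\veg\veh,\veh^3\}\ge c\omega.
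\end{equation}
Since \(R\le\mu\), every direction not of type SOL is long by
Lemma~\ref{lem:model}. This proves (a).

\smallskip\noindent\textbf{Short directions: \(\|d\|<R\).}
Now \(d\) is of type SOL, and the claim gives \(x^+:=x^{k+1}=x+d\). The decrease
is at least \(\eta\veh\|d\|^2\). If \(\|d\|\ge\xi\min\{\veg\veh^{-1},\veh\}\),
this is at least \(c\omega\).

Otherwise \(\|d\|^2\le\xi^2\veg\) and \(\veh\|d\|\le\xi\veg\). The step changes
no coordinate outside \(F\), so \(F(x^+)\subseteq F\). It changes no sign in
\(F\), because \(\|d\|<\veg^{1/2}\). By \eqref{eq:t2}, \eqref{eq:sol},
\(\nu\le2\hat\tau\veh\) and \eqref{eq:xi},
\begin{align*}
\|\hg(x^+)_{F(x^+)}\|
&\le\big\|\big(\nabla f(x+d)+\lambda\sgn(x)\big)_F\big\|
 \le\tfrac{L_H}2\|d\|^2+\|\hg_F+\hH_Fd_F\|\\
&\le\tfrac{L_H}2\|d\|^2+\big(2\hat\tau+\tfrac\zeta2\big)\veh\|d\|\le\veg.
\end{align*}
Thus the next step is not (N). This proves (b).
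\end{proof}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, let \(\veg,\veh\in(0,1)\), and put
\[
K:=2\left\lfloor\frac{\Delta}{c}
\max\{\veg^{-1}\veh^{-1},\ \veh^{-3},\ \veg^{-2}\veh,\ \veg^{-3/2}\}\right\rfloor+2.
\]
Algorithm~\ref{alg:main} always stops within \(K\) iterations, at a weak
\(\veg\)-1o point. With probability at least \((1-\sigma)^K\), its output is a
weak \((\veg,\veh)\)-2o point. For \(\veg=\ve\) and \(\veh=\ve^{1/2}\), we have
\(K=2\lfloor c^{-1}\Delta\,\ve^{-3/2}\rfloor+2\).
\end{theorem}
\begin{proof}
Of any two consecutive steps, one lowers \(\varphi\) by at least \(c\omega\). If
one of them is (P) or (E), this is Lemma~\ref{lem:prox} or
Lemma~\ref{lem:ls}(a). If both are (N), it is Lemma~\ref{lem:ls}(b). So \(K\)
iterations without stopping would lower \(\varphi\) by at least
\(\frac K2c\omega>\Delta\), which is impossible.

The algorithm stops only in (E). There \(g^\ve\) vanishes outside \(F\) and
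\(\|g^\ve_F\|\le\veg\), so the output is a weak \(\veg\)-1o point. It is a weak
\((\veg,\veh)\)-2o point unless a false certificate was issued. Given the past,
each of the at most \(K\) iterations avoids a false certificate with probability
at least \(1-\sigma\). Hence all of them do so with probability at least
\((1-\sigma)^K\).
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~\ref{th:main} contains \cite[Theorem~4.2]{Z25}, including its constants.
That theorem assumes in addition \(\veh\ge\veg^{1/2}\) and \(\eta<(1-\zeta)/2\).
It gives the iteration bound
\[
K_Z=\left\lceil\frac{5\Delta}{\min\{c_{pg},c_{nc}/8,c_{sol}\}\,\omega}\right\rceil+2
\]
and the probability \((1-\sigma)^{K_Z}\), with the same \(c_{pg}\) and
\(c_{nc}\). Its constant \(c_{sol}\) is \(\eta\) times a minimum of four terms,
the first of which is
\[
\Big(\frac{4}{\sqrt{(\zeta+4\hat\tau)^2+8L_H}+\zeta+4\hat\tau}\Big)^2=\xi^2.
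\]
Thus \(c_{sol}\le\eta\xi^2\), so \(K\le K_Z\) and
\((1-\sigma)^K\ge(1-\sigma)^{K_Z}\).

The first-order bound \cite[Theorem~4.1]{Z25} also follows. Until (E) is first
reached we have \(\mu=\veh\), so the factor \(\frac18\) in \eqref{eq:long} is not
needed. The same count then gives that bound, with leading factor \(2\) in place
of \(3\).
\end{remark}

\begin{corollary}\label{cor:ops}
In Theorem~\ref{th:main}, suppose that Capped CG is called with \(M_0\le L_g\)
and that each MEO call uses at most \(N_{\rm meo}\) products. Then
Algorithm~\ref{alg:main} uses
\[
\cO\big(K\big(N_{\rm meo}+\min\{n,\veh^{-1/2}\ln(2/\veh)\}\big)\big)
\]
operations. With the Lanczos oracle this is
\(\cO(K\min\{n,\veh^{-1/2}\ln(2n\sigma^{-1}\veh^{-1})\})\), and hence
\[
\widetilde\cO\big(\max\{\veg^{-1}\veh^{-3/2},\ \veh^{-7/2},\
\veg^{-2}\veh^{1/2},\ \veg^{-3/2}\veh^{-1/2}\}\big).
\]
For \(\veg=\ve\) and \(\veh=\ve^{1/2}\), the last bound is
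\(\widetilde\cO(\ve^{-7/4})\).
\end{corollary}
\begin{proof}
An iteration evaluates one gradient and calls at most one subroutine. The matrix
passed to it has norm at most \(L_g\), and a product with it costs one
Hessian-vector product. Apply Lemma~\ref{lem:ccg} with
\(\bar\kappa\le L_g/\veh+2\hat\tau\), and then \eqref{eq:lanczos}.
\end{proof}

\section{The hybrid proximal gradient and negative curvature method}\label{sec:hyb}

The other method of~\cite{Z25}, called HPGNCM, has no Newton-CG steps. At
\(x=x^k\) it finds \(t\) by the search \eqref{eq:lsp}. If \(\|\cG_t\|>\veg\), it
sets \(x^{k+1}=P_t\). Otherwise it performs step (E). At an exactly stationary
point, \(\cG_t=0\) and the strict inequality \eqref{eq:lsp} cannot hold, so there
we let the method pass directly to (E). The lemmas above now give
\cite[Theorem~3.2]{Z25}.

\begin{theorem}
Let Assumption~\ref{ass} hold, let \(\veg,\veh\in(0,1)\), and put
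\[
K':=\left\lfloor\frac{\Delta}{\min\{c_{pg},c_{nc}/8\}}
\max\{\veg^{-2},\ \veg^{-1}\veh^{-1},\ \veh^{-3}\}\right\rfloor+1.
\]
HPGNCM stops within \(K'\) iterations. With probability at least
\((1-\sigma)^{K'}\), its output is a strong* \((\veg,\veh)\)-2o point.
\end{theorem}
\begin{proof}
A proximal step lowers \(\varphi\) by at least \(c_{pg}\veg^2\), by
Lemma~\ref{lem:prox}. Step (E) lowers it by at least
\(\frac18c_{nc}\min\{\veg\veh,\veh^3\}\), because the proof of
Lemma~\ref{lem:ls}(a) does not use the tests that select (E). So \(K'\) steps
would lower \(\varphi\) by more than \(\Delta\). The output satisfies
\(\|\cG_t\|\le\veg\), and false certificates are handled as in
Theorem~\ref{th:main}.
\end{proof}

\section{Conclusions}\label{sec:con}

The complexity of PGN2CM follows from the inclusion \eqref{eq:opt} and the model
inequality \eqref{eq:model}. The latter gives a radius within which backtracking
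always succeeds, and the \(\ell_1\) term only caps that radius at
\(\veg^{1/2}\). A step can fall short of the required decrease only if it is a
short full Newton step, and such a step is never followed by another Newton-CG
step.

\appendix
\section{Capped CG method and proof of Lemma~\ref{lem:ccg}}\label{app:ccg}

Call a vector \(v\) \emph{flat} if \(v^\top\bH v<\epsilon\|v\|^2\). The method
keeps a number \(M\), initially \(M_0\), and the quantities
\[
\kappa:=\frac{M+\nu}{\epsilon},\qquad
\hat\zeta:=\frac{\zeta}{3\kappa},\qquad
\tau:=\frac{\sqrt\kappa}{\sqrt\kappa+1},\qquad
T:=\frac{4\kappa^4}{(1-\sqrt\tau)^2},
\]
always evaluated at the current \(M\). To \emph{update \(M\) with \(v\)} means to
replace \(M\) by \(\|Hv\|/\|v\|\) if \(\|Hv\|>M\|v\|\). Thus \(M\) never
decreases, and \(2\le\kappa\le\bar\kappa\). The following is
\cite[Algorithm~1]{ROW20}, with the general shift \(\nu\) used in~\cite{Z25}.

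\begin{algo}[Capped CG]
Set \(y_0=0\), \(r_0=g\) and \(p_0=-g\). If \(p_0\) is flat, return it with type
NC. Otherwise update \(M\) with \(p_0\). For \(j=1,2,\dots\), compute
\begin{gather*}
\alpha_{j-1}=\frac{\|r_{j-1}\|^2}{p_{j-1}^\top\bH p_{j-1}},\qquad
y_j=y_{j-1}+\alpha_{j-1}p_{j-1},\\
r_j=r_{j-1}+\alpha_{j-1}\bH p_{j-1},\qquad
p_j=-r_j+\frac{\|r_j\|^2}{\|r_{j-1}\|^2}\,p_{j-1}.
\end{gather*}
Update \(M\) with \(p_j\), \(y_j\) and \(r_j\), and apply these tests in order.
\begin{itemize}
\item[(T1)] If \(y_j\) is flat, return it with type NC.
\item[(T2)] If \(\|r_j\|\le\hat\zeta\|r_0\|\), return \(y_j\) with type SOL.
\item[(T3)] If \(p_j\) is flat, return it with type NC.
\item[(T4)] If \(\|r_j\|^2>T\tau^j\|r_0\|^2\), compute \(\alpha_j\) and
\(y_{j+1}\). Find \(i\in\{0,\dots,j-1\}\) such that \(y_{j+1}-y_i\) is flat, and
return this vector with type NC.
\end{itemize}
\end{algo}

Note that \(r_j=\bH y_j+g\). Put \(a_l:=\|r_l\|^2\). If iteration \(j\) reaches
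(T4), then for all \(l\le j\) we have \(a_l>0\) and \(p_l\) is not flat. We use
the classical CG relations~\cite{HS52} (see also \cite[Appendix~A]{ROW20}):
\begin{equation}\label{eq:cg}
r_h^\top r_l=p_h^\top\bH p_l=0\quad(h<l\le j),\qquad
r_h^\top p_l=-a_l\quad(h\le l\le j).
\end{equation}
They hold for any symmetric \(\bH\) as long as the recursion is defined. The last
relation gives \(p_l\ne0\), so \(p_l^\top\bH p_l>0\). Inductively, the recursion
never divides by zero.

\begin{proof}[Proof of Lemma~\ref{lem:ccg}]
\textbf{The index in (T4) exists.}
Suppose that iteration \(j\) reaches (T4) and that no vector
\(z_i:=y_{j+1}-y_i\) with \(i<j\) is flat. By (T3), \(z_j=\alpha_jp_j\) is not
flat either. We show that \(a_j\le T\tau^ja_0\), so that (T4) is not triggered.
For \(0\le i\le j\), put
\[
A_i:=\sum_{l=i}^ja_l,\qquad B_i:=\sum_{l=0}^i\frac1{a_l},\qquad
e_i:=\sum_{l=i}^j\alpha_la_l.
\]
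Since \(z_i=\sum_{l=i}^j\alpha_lp_l\), relations \eqref{eq:cg} give
\(z_i^\top\bH z_i=e_i\), and \(r_h^\top z_i=-e_i\) for all \(h\le i\). Bessel's
inequality for the orthogonal vectors \(r_0,\dots,r_i\) yields
\begin{equation}\label{eq:bessel}
e_i\ge\epsilon\|z_i\|^2\ge\epsilon e_i^2B_i,
\qquad\text{so}\qquad \epsilon e_iB_i\le1.
\end{equation}
Next, \(r_0=-p_0\), and for \(l\ge1\) the vector \(r_l\) is \(-p_l\) plus a
multiple of \(p_{l-1}\). By conjugacy and the updates of \(M\),
\[
a_l/\alpha_l=p_l^\top\bH p_l\le r_l^\top\bH r_l\le\kappa\epsilon\,a_l.
\]
Hence \(\epsilon e_i\ge A_i/\kappa\), and \eqref{eq:bessel} gives
\begin{equation}\label{eq:AB}
A_iB_i\le\kappa\qquad(0\le i\le j).
\end{equation}

For \(0<i<j\), we have \(A_i=a_i+A_{i+1}\) and \(B_i=a_i^{-1}+B_{i-1}\). The
Cauchy--Schwarz inequality and \(A_{i+1}B_{i-1}\le A_iB_i\le\kappa\) give
\[
\sqrt{A_iB_i}\ \ge\ 1+\sqrt{A_{i+1}B_{i-1}}
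\ \ge\ (\kappa^{-1/2}+1)\sqrt{A_{i+1}B_{i-1}}.
\]
That is, \(A_{i+1}B_{i-1}\le\tau^2A_iB_i\). Multiply these inequalities over
\(0<i<j\), cancel common factors, and use \eqref{eq:AB} at \(i=0\) and \(i=j\):
\[
\frac{a_j}{a_0}=A_jB_0\le\tau^{2j-2}A_1B_{j-1}\le\tau^{2j-2}A_0B_j
\le\tau^{2j-2}\kappa^2\,\frac{a_0}{a_j}.
\]
Thus \(a_j\le\kappa\tau^{j-1}a_0\le T\tau^ja_0\), because
\(\kappa/\tau\le2\kappa\le T\).

\smallskip\noindent\textbf{The outputs.}
An output of type NC is flat. It is therefore nonzero, and it satisfies
\eqref{eq:nc} because \(\nu\ge2\epsilon\). An output \(u=y_j\) of type SOL is not
flat, by (T1). Since \(g=r_j-\bH u\), \(\|\bH u\|\le\kappa\epsilon\|u\|\) and
\(\hat\zeta\le\frac16\),
\[
\|r_j\|\le\hat\zeta\|g\|\le\tfrac16\|r_j\|+\tfrac13\zeta\epsilon\|u\|.
\]
This gives \eqref{eq:sol}, which in turn forces \(u\ne0\) because \(g\ne0\).

\smallskip\noindent\textbf{The cost.}
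Suppose that iteration \(j\) does not return. Then \(r_0,\dots,r_j\) are nonzero
and orthogonal, so \(j<m\). By (T2) and (T4), also \(\hat\zeta^2<T\tau^j\). Using
\(\ln(1/\tau)\ge1-\tau=1/(\sqrt\kappa+1)\) and \(1-\sqrt\tau\ge(1-\tau)/2\), we
obtain
\[
j<(\sqrt\kappa+1)\ln\frac{144\kappa^6(\sqrt\kappa+1)^2}{\zeta^2}
=\cO\big(\sqrt{\bar\kappa}\ln(\bar\kappa/\zeta)\big).
\]
Each iteration uses \(\cO(1)\) products with \(H\). The search in (T4) runs at
most once and uses \(\cO(j)\) products.
\end{proof}

\begin{remark}
For \(\nu=2\epsilon\), the existence of the index in (T4) is
\cite[Theorem~2]{ROW20}, proved there by adapting an argument for accelerated
gradient methods. For positive definite matrices, several proofs of the
accelerated rate of CG avoid Chebyshev polynomials~\cite{KV16,DO19}. The one in
\cite[Theorem~5.4]{C26} is close in spirit to ours, as it also sums the one-step
decreases and uses the orthogonality of the residuals. In the positive definite
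case, \eqref{eq:bessel} with the exact solution in place of \(y_{j+1}\) is an
error bound of Meurant and Tich\'y~\cite{MT19}. Inequality \eqref{eq:AB} has the
form of Muckenhoupt's condition for weighted Hardy inequalities~\cite{M72}.
\end{remark}

\end{document}
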